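\documentclass[aps,pre,onecolumn,amsmath,amssymb]{revtex4}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Id}{\mathrm{Id}}

\begin{document}

\title{A sharp bound on mean-field oscillations of coupled excitable systems with delays, refractoriness, and a constant stimulus}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We ask how large an oscillation a constant stimulus can sustain in a given network of excitable systems. We answer this for the node-level mean-field equation of Larremore, Shew, Ott, and Restrepo, with transmission and stimulus probabilities less than one. The largest amplitude at a node, over all delays, refractory periods, constant stimuli, and initial conditions, equals the survival probability of a branching process defined by the adjacency matrix. In particular, if the largest eigenvalue $\lambda$ of that matrix is at most one, every solution converges to a unique steady state. This conclusion extends approximately to stochastic networks with weak links and comparable eigenvector entries. The method also gives the optimal Lipschitz constant for global convergence in the delayed elapsed-time neuron model with an absolute refractory period. The stimulus must be constant: with no delays and a common, nonzero number of refractory states, a single periodic stimulus makes the equation bistable on every network in which each node has an input, however small $\lambda$ is.
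\end{abstract}

\maketitle

{\bf The response of an excitable network to a stimulus is usually computed from a steady state, on the understanding that the network settles there. There is reason to doubt that it always does. A strong stimulus makes each element fire almost periodically, and nearly periodic elements can often be synchronized by weak, delayed coupling. We prove that, in the standard equation for the excitation probabilities, a constant stimulus below saturation never synchronizes a quiescent or critical network. For an active network we find the exact size of the largest possible oscillation. Both results follow from one property of a single element: in a suitable measure, its output never varies more than its input, whatever its refractory period.}

\section{Introduction}

The Kinouchi-Copelli model \cite{KC} describes a network of excitable nodes driven by a random stimulus. Its behavior for weak stimulus is controlled by the largest eigenvalue $\lambda$ of the matrix of transmission probabilities \cite{LSR}. Larremore, Shew, Ott, and Restrepo \cite{LSOR} added heterogeneous delays and refractory periods, derived an equation for the probability that each node is excited, and computed the response at all stimulus strengths from its steady state. The delays drop out of the steady-state equation. They concluded that delays affect the relaxation time but not the steady response, and they left open the effect of delays on synchronization.

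This raises a question about their equation. Given the network, how large a sustained oscillation can be produced by choosing the delays, the refractory periods, and the strength of a constant stimulus? In particular, can a network with $\lambda\le1$ be made to oscillate at all?

The criterion $\lambda=1$ comes from linearizing around zero activity, so it has no evident bearing on strong stimuli. There each node is a noisy clock, whose phase is remembered for a time that diverges as the stimulus saturates or the refractory period grows. One might expect the coupling needed for synchronization to vanish in these limits.

We show that it does not. When the transmission and stimulus probabilities are less than one, the largest amplitude is exactly the survival probability of a branching process, and this vanishes if and only if $\lambda\le 1$ (Theorem~\ref{main}). The bound holds for every topology and every initial condition, and it allows random refractory periods.

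Section~\ref{background} reviews earlier work, and Sec.~\ref{model} defines the model. Section~\ref{analysis} contains the main result, a bound on the relaxation time, and a continuous-time version. Section~\ref{periodic} treats time-dependent stimuli. Section~\ref{stochastic} passes from the equation to the stochastic network when the links are weak. We conclude in Sec.~\ref{discussion}.

\section{Background}\label{background}

As in Ref.~\cite{LSOR}, we call a network quiescent, critical, or active when $\lambda<1$, $\lambda=1$, or $\lambda>1$. Kinouchi and Copelli \cite{KC} observed transient oscillations under strong stimulation in all three regimes, and sustained oscillations in sufficiently active networks. Oscillations in the active regime of related automata were studied in Refs.~\cite{Girvan,Rozenblit,Moosavi}. The transients and resonances of an uncoupled refractory population were computed by Deger {\it et al.} \cite{Deger}.

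The closest rigorous results concern continuous time. For nonlinear Hawkes processes, which have no refractory state, Br\'emaud and Massouli\'e \cite{BM} proved stability when the matrix of Lipschitz constants times kernel norms has spectral radius less than one. With refractoriness, a finite stochastic network forgets its initial state under mild conditions that do not restrict the coupling strength \cite{RDL}. That result is for a fixed number of nodes and does not exclude collective oscillations.

The mean-field limit with refractoriness is the elapsed-time model \cite{PPS}. Global convergence with delays has been proved for it in perturbative regimes \cite{MQW,CCT1}. C\'aceres, Ca\~nizo, and Torres \cite{CCT1} obtain exponential convergence for every discrete delay, and for general hazard rates, when the Lipschitz constant of the coupling is small enough. How small depends on the spectral gap of an uncoupled neuron, and their bound degenerates as the neurons become clock-like. The same authors give criteria for linear stability in Ref.~\cite{CCT2}. We know of no earlier global convergence criterion that is uniform in the refractory period and the stimulus.

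\section{Model with delays and refractoriness}\label{model}

\subsection{Description of the model}

There are $N$ nodes, and time is discrete.
\begin{itemize}
\item Node $i$ is resting ($x_i^t=0$), excited ($x_i^t=1$), or refractory ($x_i^t=2,\dots,m_i$), where $m_i\ge1$. Once excited, it passes through the states $1,\dots,m_i$ and returns to $0$.
\item A node $i$ that rests at time $t$ is excited at time $t+1$ by the stimulus with probability $\eta_i^t$, and by each node $j$ with $x_j^{t-\tau_{ij}}=1$ with probability $A_{ij}$. These trials are independent, and the delays $\tau_{ij}$ are nonnegative integers.
\item Throughout, $0\le A_{ij}<1$, and $\lambda$ is the spectral radius of $A$. A {\it constant stimulus} means $\eta_i^t=\eta_i$ with $0\le\eta_i<1$.
\end{itemize}
The strict inequalities exclude two deterministic clocks: a node with $\eta_i=1$, and a ring of links of weight one.

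Where stated, we also let the time spent away from rest be drawn anew after each excitation. It is then a random integer $M_i\ge1$ with finite mean $m_i$. We call the case $M_i\equiv m_i$ that of {\it fixed} refractory periods.

\subsection{Governing equation}

Let $p_i^t$ be the probability that node $i$ is excited, and $Q_i^t$ the probability that it is not resting. Treating a node and its inputs as independent gives, for $t\ge0$,
\begin{equation}\label{gov}
p_i^{t+1}=(1-Q_i^t)\,r_i^t,\qquad
Q_i^t=\sum_{k\ge0}P(M_i>k)\,p_i^{t-k},\qquad
r_i^t=1-(1-\eta_i^t)\prod_j\big(1-A_{ij}p_j^{t-\tau_{ij}}\big).
\end{equation}
For fixed refractory periods and a common constant stimulus, this is Eq.~(9) of Ref.~\cite{LSOR}. A {\it solution} starts from any history with $p_i^t\in[0,1]$ for $t\le0$ and $Q_i^0\le1$. These bounds persist, because $Q_i^{t+1}\le p_i^{t+1}+Q_i^t\le1$.

For a constant stimulus, write $R_i(v)=1-(1-\eta_i)\prod_j(1-A_{ij}v_j)$. The steady states are the solutions of
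\begin{equation}\label{steady}
p_i^*=\frac{R_i(p^*)}{1+m_iR_i(p^*)} .
\end{equation}
They lie in $[0,1/2]^N$, and at least one exists by Brouwer's theorem. We measure sustained oscillation by the amplitude
\[
\osc p_i=\limsup_{t\to\infty}p_i^t-\liminf_{t\to\infty}p_i^t .
\]

\section{Analysis}\label{analysis}

In Sec.~\ref{single} we compare the range of the output of one node with the range of its input. In Sec.~\ref{network} we apply the comparison to a network, and in Sec.~\ref{relax} we make it quantitative. Section~\ref{continuous} treats continuous time and compares the result with earlier ones.

\subsection{Oscillation of a single node}\label{single}

For $0\le a\le b\le1$ with $a<1$, define the {\it width} of $[a,b]$ as
\begin{equation}
w(a,b)=\frac{b-a}{1-a}=1-\frac{1-b}{1-a}.
\end{equation}
The width is at least $b-a$, and it does not decrease when the interval is enlarged.

Consider one node with refractory variable $M$ of mean $m$, whose input varies arbitrarily in $[a,b]$. Let $\mathcal S(a,b)$ be the set of sequences $(p^t)_{t\in\mathbb Z}$ in $[0,1]$ such that, for all $t$,
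\begin{equation}\label{class}
Q^t\le1,\qquad a(1-Q^t)\le p^{t+1}\le b(1-Q^t).
\end{equation}
This set is invariant under time shifts, and it contains the constant $r/(1+mr)$ for each $r\in[a,b]$. Let $\alpha$ and $\beta$ be the infimum and supremum of all values taken by its members, so that $\alpha\le1/2$. We will show that $w(\alpha,\beta)\le w(a,b)$.

The recursion for $p^t$ does not preserve order, but the recursion for the cumulative activity does. For $p\in\mathcal S(a,b)$, define $y_k$ for $k\in\mathbb Z$ by $y_0=0$ and $y_k-y_{k-1}=p^k$. Then $Q^k=y_k-E[y_{k-M}]$, and Eq.~(\ref{class}) gives
\begin{equation}\label{cumul}
(1-a)y_k+a\big(1+E[y_{k-M}]\big)\le y_{k+1}\le(1-b)y_k+b\big(1+E[y_{k-M}]\big).
\end{equation}
Let $U_k$ and $L_k$ be the supremum and infimum of $y_k$ over $\mathcal S(a,b)$, and let $D_k=U_k-L_k\ge0$. Shift invariance gives $U_{-k}=-L_k$, so
\[
D_{-k}=D_k,\qquad D_0=0 .
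\]
The increments of $U_k$ and $L_k$ lie in $[0,1]$. Since $m<\infty$, all the sums below therefore converge absolutely.

The coefficients in Eq.~(\ref{cumul}) are nonnegative. Taking suprema in the right inequality and infima in the left one yields
\begin{align}
U_{k+1}-U_k&\le bX_k, & X_k&=1-U_k+E[U_{k-M}],\label{Uk}\\
L_{k+1}-L_k&\ge aY_k, & Y_k&=1-L_k+E[L_{k-M}].\label{Lk}
\end{align}
Multiply by $P(M>k)$ and sum over $k\ge0$. Writing $\bar U=E[U_M]$, $\bar L=E[L_M]$, $\bar X=\sum_{k\ge0}P(M>k)X_k$, and $\bar Y=\sum_{k\ge0}P(M>k)Y_k$, we get
\begin{equation}\label{sums}
\bar U\le b\bar X,\qquad \bar L\ge a\bar Y .
\end{equation}
If $M'$ is an independent copy of $M$, then
\begin{equation}\label{XY}
\bar X-\bar Y=E\Big[\sum_{k=0}^{M'-1}(D_{k-M}-D_k)\Big].
\end{equation}
Most of this sum cancels on exchanging $M$ and $M'$. For positive integers $n$ and $n'$,
\begin{equation}\label{identity}
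\sum_{k=0}^{n'-1}(D_{k-n}-D_k)+\sum_{k=0}^{n-1}(D_{k-n'}-D_k)=D_n+D_{n'}-D_{n-n'} .
\end{equation}
To verify this, suppose that $d=n-n'\ge0$. The terms $D_{k-n}$ are $D_{d+1},\dots,D_n$. The terms $D_{k-n'}$ are $D_1,\dots,D_{n'}$ together with $D_0,\dots,D_{d-1}$. Subtracting the terms $D_k$ leaves the right-hand side.

Equations (\ref{XY}) and (\ref{identity}) give $\bar X-\bar Y=E[D_M]-\frac12E[D_{M-M'}]\le\bar U-\bar L$. By Eq.~(\ref{sums}), $a\bar U-b\bar L\le ab(\bar X-\bar Y)\le ab(\bar U-\bar L)$, that is,
\begin{equation}\label{odds}
a(1-b)\,\bar U\le b(1-a)\,\bar L .
\end{equation}
Finally, $Q^0=-E[y_{-M}]$ lies in $[\bar L,\bar U]$, and by shift invariance so does every $Q^t$. Hence $\beta\le b(1-\bar L)$ and $\alpha\ge a(1-\bar U)$. Using Eq.~(\ref{odds}),
\[
(1-a)(1-\beta)\ge(1-a)(1-b)+b(1-a)\bar L\ge(1-b)(1-a+a\bar U)\ge(1-b)(1-\alpha).
\]
This proves the following.

\begin{lemma}\label{key}
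For any refractory distribution with finite mean, the values of all members of $\mathcal S(a,b)$ lie in one interval $[\alpha,\beta]$ with $\alpha\le1/2$ and $w(\alpha,\beta)\le w(a,b)$.
\end{lemma}

Thus a node may ring for a long time after a change of input, but no input can pump the ringing beyond the input's own width. Equality holds when $a=0$, as a single pulse of height $b$ shows.

Two ideas in the proof have precedents. Bounding the increments of a function over all windows at once is the modulus-of-continuity method for parabolic equations \cite{AC}. The weight $P(M>k)$ is suggested by the classical fact that $P(M>g)\,dg$ is an invariant measure for the chain $g\mapsto|M-g|$ \cite{Feller}.

\subsection{Largest oscillation of a network}\label{network}

Define an order-preserving map of $[0,1]^N$ by
\begin{equation}\label{G}
G_i(v)=1-\prod_j(1-A_{ij}v_j).
\end{equation}
The iterates $G^n(\mathbf 1)$ decrease to the largest fixed point $z$ of $G$. Moreover,
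\begin{equation}\label{sub}
v\le G(v)\quad\text{implies}\quad v\le z,
\end{equation}
because then $v\le G^n(v)\le G^n(\mathbf 1)$ for all $n$. Consider the branching process in which an individual of type $i$ has one child of type $j$ with probability $A_{ij}$, independently for each $j$. Then $z_i$ is its survival probability when started from type $i$.

We have $z=0$ if and only if $\lambda\le1$. This is the usual extinction criterion \cite{Harris}, and we recall the argument. If $\lambda>1$ and $u\ge0$ is a corresponding eigenvector, then $G_i(\epsilon u)\ge1-e^{-\epsilon\lambda u_i}\ge\epsilon u_i$ for small $\epsilon>0$, so $z\ne0$. Conversely, let $z\neq0$. In the subnetwork where $z_i>0$, choose a strongly connected component $C$ that receives no link from the rest of that subnetwork. Every node of $C$ has an input in $C$. A node at which $z$ is largest on $C$ has at least two, since otherwise $z_i=A_{ij}z_j<z_j$. On $C$ we thus have $z\le A_Cz$, with strict inequality at that node, where $A_C$ is the restriction of $A$. Multiplying by the positive left eigenvector of $A_C$ gives $\lambda>1$.

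Now let the stimulus be constant. Suppose that each $v_j$ lies in an interval $[\alpha_j,\beta_j]$ of width $w_j$. Then $R_i(v)$ lies between $a_i=R_i(\alpha)<1$ and $b_i=R_i(\beta)$, and
\[
\frac{1-b_i}{1-a_i}=\prod_j\Big(1-\frac{A_{ij}(\beta_j-\alpha_j)}{1-A_{ij}\alpha_j}\Big)\ge\prod_j(1-A_{ij}w_j).
\]
The stimulus has cancelled, and we are left with
\begin{equation}\label{transmit}
w(a_i,b_i)\le G_i(w).
\end{equation}

Apply this to a solution of Eq.~(\ref{gov}), with $\alpha_j=\liminf p_j^t$ and $\beta_j=\limsup p_j^t$. Here $\alpha_j\le1/2$, because $p_j^t+p_j^{t+1}\le1$. Whatever the delays, all limit points of $r_i^t$ lie in $[a_i,b_i]$. Choose times $t_n\to\infty$ with $p_i^{t_n}\to\beta_i$, and pass to a subsequence along which $p_i^{t_n+k}$ converges for every $k\in\mathbb Z$. By dominated convergence in the sum defining $Q_i$, the limit belongs to $\mathcal S(a_i,b_i)$. So $\beta_i$ is a value of a member of this set, and likewise $\alpha_i$. Lemma~\ref{key} and Eq.~(\ref{transmit}) give $w\le G(w)$. By Eq.~(\ref{sub}),
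\begin{equation}\label{bound}
\osc p_i\le w_i\le z_i .
\end{equation}

If $\lambda\le1$, every solution therefore converges, and its limit solves Eq.~(\ref{steady}). Given two steady states, let $[\alpha_j,\beta_j]$ be the interval between their $j$th entries. Their $i$th entries are both constant members of $\mathcal S(a_i,b_i)$. Again $w\le G(w)$, so $w=0$ and the two coincide.

To see that Eq.~(\ref{bound}) is attained, take any fixed refractory periods, zero stimulus, and a common delay $\tau\ge\max_i m_i$. Then
\begin{equation}\label{orbit}
p^t=\begin{cases}z,& t\equiv0\pmod{\tau+1},\\ 0,&\text{otherwise}\end{cases}
\end{equation}
solves Eq.~(\ref{gov}). Indeed, when $t+1\equiv0$ we have $Q^t=0$ and $r^t=G(z)=z$, and at all other times $r^t=0$.

This orbit can be stable. Let $A$ be irreducible with $\lambda>1$, so that $0<z_i<1$ for all $i$, and let $m_i=\tau=m$. Linearizing around Eq.~(\ref{orbit}) gives
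\[
\delta p^{t+1}=\begin{cases}
B\,\delta p^{t-m}-\diag(z)\sum_{k=0}^{m-1}\delta p^{t-k},& t+1\equiv0,\\
\diag(\mathbf 1-z)A\,\delta p^{t-m},&\text{otherwise},
\end{cases}
\qquad B_{ij}=\frac{(1-z_i)A_{ij}}{1-A_{ij}z_j}.
\]
The derivative of the period map is block triangular, with diagonal blocks $B$ and $\diag(\mathbf 1-z)A\le B$. Among independent events with probabilities $A_{ij}z_j$, exactly one occurs with probability $(Bz)_i$, and at least one occurs with probability $z_i$. Hence $Bz\le z$, with strict inequality at a node with two inputs. Since $B$ is irreducible, its spectral radius is less than one, and the orbit is attracting.

By the implicit function theorem, an attracting orbit persists for small positive stimuli. It obeys the constraints $p_i^t\ge0$ and $Q_i^t\le1$, because it attracts the solution started on the unperturbed orbit. We collect these conclusions.

\begin{theorem}\label{main}
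Consider Eq.~(\ref{gov}) with $0\le A_{ij}<1$ and a constant stimulus $0\le\eta_i<1$.
\begin{enumerate}
\item[(a)] For all delays and all refractory distributions with finite mean, every solution satisfies $\osc p_i\le z_i$ at every node. In particular, if $\lambda\le1$, the steady state is unique and every solution converges to it.
\item[(b)] For any fixed refractory periods, zero stimulus, and a common delay $\tau\ge\max_im_i$, there is a periodic solution with $\osc p_i=z_i$ at every node. It is nonconstant whenever $\lambda>1$.
\item[(c)] Suppose that $A$ is irreducible, $\lambda>1$, and $M_i\equiv\tau_{ij}=m$ for all $i,j$. For all sufficiently small stimuli there is an attracting periodic solution, whose amplitudes tend to $z_i$ as the stimulus tends to zero.
\end{enumerate}
\end{theorem}

For example, if each node has $k>\lambda$ inputs of weight $\lambda/k$, the largest amplitude is the largest root in $[0,1]$ of $z=1-(1-\lambda z/k)^k$. For quiescent and critical networks, part (a) justifies computing the response from Eq.~(\ref{steady}) at every stimulus strength below saturation. The response is then independent of the history and the delays, and it depends on the refractory distributions only through their means.

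\subsection{Relaxation to the steady state}\label{relax}

We next derive a finite-time form of $w\le G(w)$. Assume a constant stimulus, fixed refractory periods $m_i\le m$, and delays $\tau_{ij}\le\tau$.

The vector $(1-Q_i^t,p_i^t,\dots,p_i^{t-m_i+1})$ is the law of a Markov chain on $\{0,\dots,m_i\}$ that leaves $0$ with probability $r_i^t$. From any state, this chain is at $0$ after $m$ steps with probability at least
\begin{equation}\label{theta}
\theta=\min_i\Big[(1-\eta_i)\prod_j(1-A_{ij})\Big]^m>0 .
\end{equation}
So the total variation distance between two laws driven by the same sequence $r_i^t$ shrinks at least by the factor $1-\theta$ every $m$ steps.

Fix a solution and a steady state $p^*$. For $t\ge0$, let $w_i(t)$ be the width of the smallest closed interval containing $p_i^*$ and all $p_i^s$ with $s\ge t$. This is nonincreasing in $t$. Put $t_1=t+\tau+m$. By Eq.~(\ref{transmit}), $R_i(p^*)$ and all $r_i^s$ with $s\ge t_1$ lie in an interval $[a_i,b_i]$ of width at most $G_i(w(t))$.

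Let $\tilde p^{\,s}$ equal $p_i^*$ for $s\le t_1$, and let it evolve afterwards with the inputs $r_i^s$. It belongs to $\mathcal S(a_i,b_i)$. By Lemma~\ref{key}, its values lie in an interval with lower end at most $1/2$ and width at most $G_i(w(t))$. At time $t_1$ the laws associated with $p_i$ and $\tilde p$ are at distance at most $m\,w_i(t)$. Hence
\[
|p_i^s-\tilde p^{\,s}|\le m(1-\theta)^nw_i(t)\qquad\text{for } s\ge t_1+nm .
\]
Extending an interval with lower end at most $1/2$ by $e$ on each side increases its width by at most $4e$. Therefore, for every $n\ge1$,
\begin{equation}\label{finite}
w(t+T_n)\le G(w(t))+\epsilon_nw(t),\qquad T_n=\tau+(n+1)m,\qquad\epsilon_n=4m(1-\theta)^n .
\end{equation}
Since $G(w)\le Aw$, it follows that $w(kT_n)\le(A+\epsilon_n\Id)^k\mathbf 1$. Choosing $n$ with $\lambda+\epsilon_n<\kappa$ gives the following.

\begin{theorem}\label{rate}
Assume a constant stimulus, fixed refractory periods, and $\lambda<\kappa<1$. There are constants $C$ and $T_0$, independent of the delays and the history, such that every solution of Eq.~(\ref{gov}) satisfies $|p_i^t-p_i^*|\le C\kappa^{t/(\tau+T_0)}$ for $t\ge0$, where $\tau=\max\tau_{ij}$.
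\end{theorem}

For zero stimulus and a common delay, Ref.~\cite{LSOR} found the decay factor $\lambda^{1/(1+\tau)}$ per step. Theorem~\ref{rate} shows that, to leading order as $\tau\to\infty$, no constant stimulus makes the exponential decay slower than this.

\subsection{Continuous time and relation to previous results}\label{continuous}

The continuous-time counterpart of Eq.~(\ref{gov}) for firing rates $\nu_i$ is
\begin{equation}\label{cont}
\nu_i=(1-Q_i)h_i,\quad Q_i(t)=\int_0^\infty\!P(M_i>s)\,\nu_i(t-s)\,ds,\quad
h_i(t)=\varphi_i\Big(\sum_j\int\nu_j(t-s)\,\mu_{ij}(ds)\Big).
\end{equation}
Here $M_i\ge0$ has finite mean $m_i$, and $\varphi_i\ge0$ has Lipschitz constant $\ell_i$. The $\mu_{ij}$ are finite signed measures on $[0,\infty)$, so inhibition and arbitrary delay distributions are allowed. In this subsection we set $A_{ij}=\ell_i\|\mu_{ij}\|$, using the total variation norm. A bounded solution is a bounded Borel function $\nu\ge0$ on $\mathbb R$ that satisfies Eq.~(\ref{cont}) and $Q_i\le1$ for all large $t$.

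Fix a node, and suppose that $0\le a\le h(t)\le b$ for large $t$. Put $y_s(g)=\int_s^{s+g}\nu$, and let $U(g)$ and $L(g)$ be its upper and lower limits as $s\to\infty$. These functions are Lipschitz, $U(-g)=-L(g)$, and $D=U-L$ is even. Also $Q(s+g)=y_s(g)-E[y_s(g-M)]$, and $Q$ is Lipschitz. Thus, for small $\epsilon>0$ and large $s$,
\[
y_s(g+\epsilon)\le(1-b\epsilon)\,y_s(g)+b\epsilon\big(1+E[y_s(g-M)]\big)+O(\epsilon^2),
\]
uniformly in $s$, and the reverse inequality holds with $a$ in place of $b$. Let $s\to\infty$, using Fatou's lemma, and then let $\epsilon\to0$. For almost every $g$ we obtain the analogues of Eqs.~(\ref{Uk}) and (\ref{Lk}),
\[
U'(g)\le b\big(1-U(g)+E[U(g-M)]\big),\qquad L'(g)\ge a\big(1-L(g)+E[L(g-M)]\big).
\]
Integration against $P(M>g)\,dg$ over $g>0$ gives Eq.~(\ref{sums}), with integrals in place of sums. The cancellation is now exact, because for even $D$
\[
\int_0^{n'}[D(g-n)-D(g)]\,dg+\int_0^{n}[D(g-n')-D(g)]\,dg=0 .
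\]
Hence $\bar X=\bar Y$ and $a\bar U\le b\bar L$. By Fatou's lemma the limit points of $Q$ lie in $[\bar L,\bar U]$, so $\osc\nu\le b(1-\bar L)-a(1-\bar U)\le b-a$. Shrinking $[a,b]$, we conclude that
\begin{equation}
\osc\nu_i\le\osc h_i\le\sum_jA_{ij}\osc\nu_j .
\end{equation}
For the second inequality, subtract from each $\nu_j$ the midpoint of its limiting range.

If $\lambda<1$, all amplitudes vanish, and the limit solves $\nu_i=h_i/(1+m_ih_i)$. The right-hand side is Lipschitz in $\nu_j$ with constant $A_{ij}$. It is therefore a contraction in a weighted maximum norm, and has exactly one fixed point.

\begin{theorem}\label{ctime}
If the matrix $(\ell_i\|\mu_{ij}\|)$ has spectral radius less than one, then Eq.~(\ref{cont}) has a unique steady state, and every bounded solution converges to it.
\end{theorem}

This is the condition of Ref.~\cite{BM}, with no correction for refractoriness. The elapsed-time model with hazard $\varphi(X)\mathbf 1_{\{\text{age}>\sigma\}}$ and a normalized delay kernel is the case $N=1$, $M\equiv\sigma$. For such hazards, Theorem~\ref{ctime} replaces the smallness assumptions of Refs.~\cite{MQW,CCT1} by $\ell<1$, although it gives no rate.

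The constant $1$ is optimal. Given $\ell>1$, let $\varphi(\nu)=\ell\nu$ on a small interval around $\nu^*=(1-1/\ell)/\sigma$, extend $\varphi$ by constants, and take the delay equal to $\sigma$. Every $\sigma$-periodic function with mean $\nu^*$ and values in that interval has $Q=1-1/\ell$, and so is a solution. Solutions of period $\sigma$ are also known in the model without delay \cite{TCPS}.

\section{Time-dependent stimulus}\label{periodic}

We return to Eq.~(\ref{gov}). Suppose that the limit points of $\eta_i^t$ lie in an interval of width $s_i$. The derivation of Eq.~(\ref{transmit}) then acquires a factor $1-s_i$, and the argument of Sec.~\ref{network} gives $w_i\le1-(1-s_i)\prod_j(1-A_{ij}w_j)\le s_i+(Aw)_i$. For $\lambda<1$ it follows that
\begin{equation}
\osc p\le(\Id-A)^{-1}s .
\end{equation}
This limits every resonance of a quiescent network, uniformly in the delays and refractory periods.

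It is tempting to conclude that any two solutions driven by the same stimulus approach each other when $\lambda<1$. We now show that this fails even for arbitrarily weak coupling.

Take fixed refractory periods $m_i=m\ge2$ and no delays, and assume that $d_i=\sum_jA_{ij}>0$ for all $i$. Define the phase of node $i$ as $t-x_i^t$ modulo $m+1$. Let $\phi_c\in[0,1]^N$ be the vector of probabilities of phase $c$. Explicitly, at time $t$ we have $\phi_t=\mathbf 1-Q^t$ and $\phi_{t-k}=p^{t-k+1}$ for $1\le k\le m$. A phase changes only when a resting node stays at rest, and then it advances by one. So a step with $\eta^t=1$ leaves $\phi$ unchanged, while a step with $\eta^t=0$ and $t\equiv c$ applies the map
\begin{equation}
\Psi_c:\qquad \phi_c\mapsto\phi_c\,G(\phi_{c-1}),\qquad\phi_{c+1}\mapsto\phi_{c+1}+\phi_c\,[\mathbf 1-G(\phi_{c-1})],
\end{equation}
with products taken node by node.

Divide time into blocks of $m+1$ steps, and set $\eta^t=1$ except at one step in each block, where $\eta^t=0$. In successive blocks, let the residue of that step run periodically through the $m+3$ values
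\begin{equation}\label{word}
1,\ 0,\ 0,\ 2,\ 2,\ 3,\ 4,\dots,m .
\end{equation}
For $m=2$ the list ends at the second $2$. Let $H$ be the resulting map over one period, and let $e_q$ be the state in which all nodes have phase $q$. Then $\Psi_qe_q=e_{q+1}$, and $\Psi_ce_q=e_q$ for $c\ne q$. Reading through the list gives $He_0=e_1$ and $He_1=e_0$.

To test the stability of this cycle, use the coordinates $\delta_c=\phi_c$, $c\ne q$, near $e_q$, and put $\Gamma=\diag(G(\mathbf 1))$. To first order the maps act as follows.
\begin{enumerate}
\item[(i)] $\Psi_q$ moves the reference state to $e_{q+1}$, discards $\delta_{q+1}$, and creates $\delta_q=A\delta_{q-1}$.
\item[(ii)] $\Psi_{q+1}$ transfers $(\Id-\Gamma)\delta_{q+1}$ from phase $q+1$ to phase $q+2$.
\item[(iii)] Any other $\Psi_c$ transfers all of $\delta_c$ to phase $c+1$, where it is discarded if $c+1=q$.
\end{enumerate}

Start near $e_0$ with perturbation $(\delta_1,\dots,\delta_m)$. After $\Psi_1$, phase $2$ holds $\xi=\delta_2+(\Id-\Gamma)\delta_1$. The two maps $\Psi_0$ move the reference state to $e_1$ and leave phase $0$ empty. The two maps $\Psi_2$ pass $(\Id-\Gamma^2)\xi$ to phase $3$, and $\Psi_3,\dots,\Psi_m$ sweep phases $3,\dots,m$ into phase $0$. After one period, only two phases hold a perturbation. Phase $2$ holds $\Gamma^2\xi$, and phase $0$ holds
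\[
\zeta=(\Id-\Gamma^2)\xi+\sum_{c=3}^m\delta_c .
\]

In the second period, $\Psi_1$ moves the reference state to $e_2$, discards the content of phase $2$, and puts $A\zeta$ in phase $1$. The two maps $\Psi_0$ add $\zeta$ to phase $1$ if $m\ge3$, by (iii). If $m=2$ they add $(\Id-\Gamma^2)\zeta$, by (ii), and the remainder in phase $0$ is discarded at the next step. The two maps $\Psi_2$ move the reference state to $e_3$ and leave phase $2$ empty. The maps $\Psi_3,\dots,\Psi_m$ then move it to $e_0$ without creating any perturbation.

Thus the derivative of $H^2$ at $e_0$ maps every perturbation into the $\delta_1$ coordinates, on which it acts by
\begin{equation}
\Lambda=(\Id+A-\chi\Gamma^2)(\Id-\Gamma^2)(\Id-\Gamma),
\end{equation}
where $\chi=1$ for $m=2$ and $\chi=0$ otherwise. Since $1-\Gamma_{ii}\le e^{-d_i}$, we have $0\le\Lambda\le(\Id+A)\diag(e^{-d_i})$ entrywise. The last matrix is similar to $\diag(e^{-d_i})(\Id+A)$, whose row sums are $(1+d_i)e^{-d_i}<1$. The cycle is therefore attracting. As in Sec.~\ref{network}, it persists under small changes of the stimulus.

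\begin{theorem}\label{bistable}
Let $m\ge2$. There is a stimulus of period $(m+1)(m+3)$, common to all nodes and depending only on $m$, with the following property. On every network with $M_i\equiv m$, no delays, and all $d_i>0$, Eq.~(\ref{gov}) has two distinct attracting solutions of twice that period, which are exchanged by a shift of one period. The same holds for all stimuli of that period with values in $(0,1)$ that are close enough to this one, how close depending on the network.
\end{theorem}

With stimulus values in $(0,1)$, uncoupled nodes forget their initial state, by the argument at Eq.~(\ref{theta}). The memory in Theorem~\ref{bistable} is therefore collective. Collective period doubling is known in other driven noisy systems \cite{Bennett,Yao}. Here it occurs for arbitrarily small $\lambda$. It also shows that Theorem~\ref{main}(a) cannot follow from a contraction estimate valid for arbitrary stimuli.

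Refractory states are needed for this effect. Let $M_i\equiv1$ and $\sup_t\eta_i^t<1$, and put $\tilde A_{ij}=A_{ij}/(1-A_{ij})$. Let $\Delta_i^t$ be the absolute difference of two solutions, and $r$ the smaller of their two values of $r_i^t$. Subtracting the equations gives
\[
\Delta_i^{t+1}\le r\Delta_i^t+(1-r)\sum_j\tilde A_{ij}\Delta_j^{t-\tau_{ij}} .
\]
Since $r$ stays away from $1$, the vector of upper limits satisfies $\Delta\le\tilde A\Delta$. The two solutions thus merge whenever $\tilde A$ has spectral radius less than one.

\section{Validity for the stochastic network}\label{stochastic}

Equation (\ref{gov}) rests on an independence assumption. We now remove that assumption for quiescent and critical networks with weak links. Assume fixed refractory periods and a constant stimulus, with
\begin{equation}\label{hyp}
m_i\le m,\qquad\tau_{ij}\le\tau,\qquad\eta_i\le\eta_0<1,\qquad Au\le u\ \text{ for some $u$ with }1\le u_i\le K .
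\end{equation}
The last condition implies $\lambda\le1$ and $\sum_jA_{ij}\le K$. It holds for every irreducible $A$ with $\lambda\le1$, with $K$ the ratio of the extreme entries of the leading right eigenvector. Let $\varepsilon=\max A_{ij}\le1/(2K)$, and fix a tolerance $\delta>0$.

First, Eq.~(\ref{gov}) relaxes in a time independent of $N$. Since $1-x\ge4^{-x}$ on $[0,1/2]$, we have $\theta\ge[(1-\eta_0)4^{-K}]^m$. Let $W=W(t)=\max_iw_i(t)/u_i\le1$. As $2A_{ij}u_j\le1$ and $u_i\ge1$, two applications of Bernoulli's inequality give
\[
\prod_j(1-A_{ij}w_j)\ge\prod_j(1-W/2)^{2A_{ij}u_j}\ge(1-W/2)^{2u_i}\ge1-u_i(W-W^2/4).
\]
By Eq.~(\ref{finite}), $W(t+T_n)\le W-W^2/4+\epsilon_n$. Put $\delta'=\delta/(2K)$, and choose $n$ so that $\epsilon_n\le\delta'^2/8$. While $W>\delta'$, it drops by at least $\delta'^2/8$ in each interval $T_n$. At $T=\lceil8/\delta'^2\rceil T_n$, every solution therefore satisfies
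\begin{equation}\label{uniform}
|p_i^T-p_i^*|\le\delta/2 .
\end{equation}

Second, the stochastic network follows Eq.~(\ref{gov}) for $T$ steps, by a standard coupling. Let $I_i^t$ be the indicator that node $i$ is excited. Condition on the past up to some time, and relabel that time $0$. Let $p$ be the solution of Eq.~(\ref{gov}) with history $I$. Take independent uniform variables $\omega_i^t$ on $[0,1]$. In the true network, a resting node $i$ fires when $\omega_i^t\le R_i\big((I_j^{t-\tau_{ij}})_j\big)$. In a comparison network with the same past, it fires when $\omega_i^t\le r_i^t$. The comparison nodes are independent, and their indicators $\tilde I_i^t$ have means $p_i^t$.

The function $R_i$ is affine in each argument, and it changes by at most $A_{ij}$ when the $j$th argument changes. So $R_i\big((\tilde I_j^{t-\tau_{ij}})_j\big)$ has mean $r_i^t$. A function of independent variables that changes by at most $c_j$ with the $j$th has variance at most $\sum_jc_j^2$ \cite{ES}. Here this bound is $\sum_jA_{ij}^2\le K\varepsilon$. Let $\rho_t$ be the maximum over $i$ of the probability that the two copies of node $i$ have differed by time $t$. Then $\rho_0=0$, and
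\[
\rho_{t+1}\le(1+K)\rho_t+\sqrt{K\varepsilon},\qquad\text{so that}\qquad\rho_T\le(1+K)^T\sqrt{K\varepsilon}.
\]
This is at most $\delta/2$ when $\varepsilon$ is small.

For any $t\ge T$, apply both steps starting from time $t-T$. The average of the independent variables $\tilde I_i^t$ has standard deviation at most $1/(2\sqrt N)$. Together with Eq.~(\ref{uniform}), this proves the following.

\begin{theorem}\label{stoch}
Given $m$, $\tau$, $\eta_0<1$, $K$, and $\delta>0$, there are $T$ and $\varepsilon_0>0$ with the following property. For every stochastic network with fixed refractory periods and a constant stimulus that satisfies Eq.~(\ref{hyp}) and $\max A_{ij}\le\varepsilon_0$, every initial history, and every $t\ge T$,
\[
|P(x_i^t=1)-p_i^*|\le\delta\ \text{ for all }i,\qquad
E\Big|\frac1N\sum_i\big(I_i^t-p_i^*\big)\Big|\le\delta+\frac1{2\sqrt N}.
\]
\end{theorem}

The second bound controls the fraction of excited nodes within a realization. It therefore also limits collective oscillations whose random phase would hide them in an ensemble average. No assumption is made about short loops or bidirectional links.

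\section{Discussion}\label{discussion}

The condition $\lambda=1$ was introduced as the threshold for activity without a stimulus. For Eq.~(\ref{gov}) it has a second meaning. A network has $\lambda\le1$ exactly when no choice of delays, refractory periods, and constant stimulus below saturation can make it oscillate. Above the threshold, the survival probability $z_i$ is the largest amplitude that such choices can produce. A modulated stimulus is different: with refractory states, it can give an arbitrarily weakly coupled network a lasting memory of its initial condition.

Several cases are not covered. Theorem~\ref{stoch} needs weak links, and we do not know the threshold for collective oscillation in stochastic networks with strong links. Theorem~\ref{bistable} concerns Eq.~(\ref{gov}) only, since a finite network with stimulus values in $(0,1)$ eventually loses its memory. Theorem~\ref{ctime} leaves open the case of spectral radius exactly one.

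Finally, Lemma~\ref{key} treats nodes that are either fully refractory or fully excitable. It would be useful to know whether it has an analogue for gradual recovery, in which the input is multiplied by an increasing function of the time since the last excitation. That would extend the criterion to neurons with a relative refractory period.

\end{document}
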